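\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mcN}{\mathcal{N}}
\newcommand{\mcE}{\mathcal{E}}
\newcommand{\mcJ}{\mathcal{J}}
\newcommand{\Jlsi}{\mathcal{J}_{\mathrm{LSI}}}
\newcommand{\Jmaj}{\mathcal{J}^{\downarrow}_{\mathrm{KL}}}
\newcommand{\Jmin}{\mathcal{J}^{\uparrow}_{\mathrm{KL}}}
\renewcommand{\d}{\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{The limits of certified dimension reduction in $\alpha$-divergence, via a dimensional Beckner inequality}
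\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gradient-based dimension reduction replaces a target measure by a low-dimensional update of a Gaussian reference. The error is certified from the moments and the Fisher information of the target in the discarded directions. We ask how small such a certificate can be. For the Amari $\alpha$-divergences with $1/2\le\alpha<1$, which include the squared Hellinger distance, we give an explicit certificate $\mcJ_\alpha$. We also construct targets for which every choice of linear features has error at least $\mcJ_\alpha/(1+(1-\alpha)\mcJ_\alpha)-\epsilon$. The certificate comes from a matrix form of Beckner's inequality that keeps the sharp constant and tends to Dembo's log-determinant inequality as $\alpha\to1$. For every $0<\alpha\le1$ we then determine the best certificate to leading order, uniformly in the dimension. It agrees with the Kullback--Leibler (KL) majorant of Li, Cui, Li, Marzouk and Zahm exactly when $\alpha\ge1/2$. Among these divergences, only KL has a locally Lipschitz certificate that is exact for Gaussian targets.
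\end{abstract}

\section{Introduction}

A probability measure $\pi$ on $\R^d$ is much easier to sample when it differs from a simple reference measure $\mu$ in only a few directions. The posterior of a Bayesian inverse problem, with $\mu$ the prior, is the standard example. We take $\mu=\mcN(0,I_d)$ and consider the approximations
\begin{equation}\label{eq:ridge}
\d\widetilde\pi(x)\propto \ell_r(U_r^\top x)\,\d\mu(x),
\end{equation}
where the \emph{features} $U_r\in\R^{d\times r}$ have orthonormal columns and $\ell_r\ge0$ is a \emph{profile function}. Accuracy is measured by the Amari divergence $D_\alpha$, $0<\alpha\le1$. This is the KL divergence for $\alpha=1$ and four times the squared Hellinger distance for $\alpha=1/2$. Once $\ell_r$ is optimized, the divergence is an explicit increasing function of a quantity $\mcE_\alpha(\pi,U_r)$, defined in \eqref{eq:error}, and the two agree to first order. We call $\mcE_\alpha$ the \emph{error}.

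The error is hard to compute, so features are chosen by minimizing an upper bound, called a \emph{certificate}. Let $n=d-r$. Let $m$, $M$ and $H$ be the mean, second moment matrix and Fisher information matrix of $\pi$, restricted to the $n$ discarded directions, and let $C=M-mm^\top$. Following work on the KL divergence \cite{ZCLSM} and the Hellinger distance \cite{CT}, Li, Marzouk and Zahm \cite[Thm 3.5]{LMZ} deduced from Beckner's inequality \cite{Beckner} that
\begin{equation}\label{eq:LSI}
\mcE_\alpha\le\Jlsi:=\tfrac12\tr(M+H-2I),\qquad \tfrac12\le\alpha\le1 .
\end{equation}
For $\alpha=1$, Li, Cui, Li, Marzouk and Zahm \cite[Thm 2.4]{LCLMZ} used Dembo's dimensional logarithmic Sobolev inequality (LSI) \cite{Dembo} and its reverse to prove $\Jmin\le\mcE_1\le\Jmaj$, where
\begin{equation}\label{eq:KL}
\Jmaj=\tfrac12(\tr M-n+\ln\det H),\qquad \Jmin=\tfrac12(\tr M-n-\ln\det C).
\end{equation}
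Their majorant $\Jmaj$ is exact for Gaussian targets. They raise the question of better majorants for individual $\alpha\in(0,1]$. For $\alpha=1/2$ they derive an implicit bound from the dimensional Poincar\'e inequality of Bolley, Gentil and Guillin \cite{BGG}, and they leave open how to use it.

For $\alpha<1$, the available dimensional inequalities lose something. The gain from \cite{BGG} disappears when many uninformed coordinates are present. The dimensional Beckner inequality of Dolbeault and Toscani \cite{DT}, and its matrix form due to Eskenazis and Shenfeld \cite[Thm 1]{ES}, miss the sharp constant by a factor $1/\alpha$ when the error is small, as already noted in \cite{DT}. Other refinements keep the sharp constant, but they use only the trace in \eqref{eq:LSI} \cite{AD,BG} or need information other than $(m,M,H)$ \cite{IV,BDS}.

We study the smallest possible certificate, namely the worst-case error $\mcE_\alpha^*(m,M,H)$ among all targets with the given data. Our main contribution, in Theorems~\ref{thm:upper} and~\ref{thm:lower}, is that for $1/2\le\alpha<1$ and $\beta=1-\alpha$,
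\begin{equation}\label{eq:sandwich}
\frac{\mcJ_\alpha}{1+\beta\mcJ_\alpha}\le\mcE_\alpha^*\le\mcJ_\alpha,
\qquad
\mcJ_\alpha:=\frac1\beta\Big(\tr\sqrt{(\alpha I+\beta M)(\beta I+\alpha H)^{\beta/\alpha}}-n\Big).
\end{equation}
The upper bound is a dimensional Beckner inequality. It is never worse than \eqref{eq:LSI}, is unaffected by uninformed coordinates, and needs no normalization of $M$. The lower bound comes from an example that works for all features at once. Thus a certified error of size $\epsilon$ can be improved by at most $\beta\epsilon^2$. As $\alpha\to1$ both sides tend to $\Jmaj$, which cannot be improved at all.

Theorem~\ref{thm:small} covers the whole range $0<\alpha\le1$ when the error is small. Uniformly in the dimension,
\begin{equation}\label{eq:small}
\mcE^*_\alpha=\Jmin+\kappa_\alpha\big(\Jmaj-\Jmin\big)+o\big(\Jmaj\big)\qquad\text{as }\Jmaj\to0,
\end{equation}
where $\kappa_\alpha$ is the best constant in a one-dimensional inequality. We have $\kappa_\alpha=1$ for $\alpha\ge1/2$ and $\kappa_\alpha>1$ for $\alpha<1/2$. So the objective minimized in \cite{LCLMZ} is, to leading order, the worst-case error for every divergence from Hellinger to KL, and for no smaller $\alpha$.

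Lastly, Proposition~\ref{prop:exact} shows that the exactness of $\Jmaj$ for Gaussian targets has no smooth counterpart when $\alpha<1$.

\subsection{Notations.}
A \emph{target} is a probability measure $\pi$ with a smooth positive density $p$ for which $M(\pi)=\E_\pi[XX^\top]$ and $H(\pi)=\E_\pi[\nabla\ln p\,\nabla\ln p^\top]$ are finite. Given $U_r$ and an orthonormal completion $U_\perp\in\R^{d\times n}$, we write $x=U_rx_r+U_\perp x_\perp$. The \emph{triple} of $(\pi,U_r)$ is
\[
m=U_\perp^\top\E_\pi[X],\qquad M=U_\perp^\top M(\pi)U_\perp,\qquad H=U_\perp^\top H(\pi)U_\perp .
\]
Throughout,
\[
\beta=1-\alpha,\qquad q=\beta/\alpha,\qquad A=\alpha I+\beta M,\qquad B=\beta I+\alpha H .
\]
The standard Gaussian measure on $\R^n$ and its density are both denoted by $\gamma=\gamma_n$, and $\phi=\sqrt\gamma$. For $P,Q\succ0$, $\tr\sqrt{PQ}$ is the sum of the square roots of the eigenvalues of $PQ$. It satisfies (see, e.g., \cite{BJL})
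\begin{equation}\label{eq:fidelity}
2\tr\sqrt{PQ}=\min_{S\succ0}\ \tr(S^{-1}P)+\tr(SQ).
\end{equation}

\section{Dimension reduction from Hellinger to KL}

\subsection{The error and the best possible certificate}

For a law $\nu$ on $\R^n$, identified with its density, let $e_1(\nu)=D_{\mathrm{KL}}(\nu\,\|\,\gamma)$ and
\[
e_\alpha(\nu)=\frac1\beta\Big(1-\Big(\int\nu^\alpha\gamma^\beta\d x\Big)^{1/\alpha}\Big),\qquad 0<\alpha<1 .
\]
The error is the average of $e_\alpha$ over the conditional laws of $x_\perp$ given $x_r$:
\begin{equation}\label{eq:error}
\mcE_\alpha(\pi,U_r)=\E_\pi\big[e_\alpha(\pi(\,\cdot\mid x_r))\big].
\end{equation}
For $\alpha<1$ this reads $1-\beta\mcE_\alpha=\int(\int p^\alpha\gamma^\beta\d x_\perp)^{1/\alpha}\d x_r$. The densities of the measures \eqref{eq:ridge} are the products $\widetilde p=\widetilde p_r(x_r)\gamma(x_\perp)$, so H\"older's inequality gives
\begin{equation}\label{eq:affinity}
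\max_{\ell_r}\int p^\alpha\widetilde p^{\,\beta}\d x=(1-\beta\mcE_\alpha)^\alpha,
\qquad\text{that is,}\qquad
\min_{\ell_r}D_\alpha(\pi\,\|\,\widetilde\pi)=\frac{1-(1-\beta\mcE_\alpha)^\alpha}{\alpha\beta},
\end{equation}
as in \cite[Eq.~(17)]{LMZ}. Every bound on $\mcE_\alpha$ therefore translates without loss into a bound on the divergence.

The triple of $(\pi,U_r)$ is likewise the average of the means, second moments and Fisher informations of the conditional laws. By the Cram\'er--Rao inequality it is \emph{admissible}, meaning that $H\succ0$ and $C\succeq H^{-1}$. For an admissible triple in dimension $n$, define
\[
\mcE_\alpha^*(m,M,H)=\sup\big\{\mcE_\alpha(\pi,U_r):\ (\pi,U_r)\text{ has triple }(m,M,H)\big\},
\]
where $r$ is arbitrary and $\pi$ is a target on $\R^{n+r}$. A certificate is any function of the triple that dominates $\mcE^*_\alpha$. Our examples need only $r=1$, and extend to larger $r$ by adding independent coordinates.

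\subsection{Improved bounds using a dimensional Beckner inequality}

\begin{theorem}\label{thm:upper}
Let $1/2\le\alpha<1$. For every target $\pi$ and every $U_r$ with $0\le r<d$,
\begin{equation}\label{eq:upper}
\mcE_\alpha(\pi,U_r)\le\mcJ_\alpha=\frac{\tr\sqrt{AB^q}-n}{\beta}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:ineq}. For $r=0$ and $\d\pi=f^2\d\gamma$, the theorem is the functional inequality
\[
1-\|f\|^2_{L^{2\alpha}(\gamma)}\le\tr\sqrt{AB^q}-n .
\]
Beckner's inequality has $2\beta\|\nabla f\|_{L^2(\gamma)}^2=\beta\Jlsi$ on the right. Taking $S=I$ in \eqref{eq:fidelity} and using $B^q\preceq I+\beta(H-I)$ shows that $\mcJ_\alpha\le\Jlsi$ always. Moreover $AB^q=I+\beta(M-I+\ln H)+O(\beta^2)$, so $\mcJ_\alpha\to\Jmaj$ as $\alpha\to1$. Evaluating $\mcJ_\alpha$ requires the same two matrices as $\Jmaj$, and no normalizing constant.

\begin{remark}[The squared Hellinger distance]
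For $\alpha=1/2$, put $v=\beta\mcE_\alpha=1-(1-d^2_{\mathrm{Hell}})^2$, $a=\tr A$ and $b=\tr B$. The implicit bound of \cite[Thm 3.3]{LCLMZ} says that
\[
v+n\le\frac{a+b}2-\frac{(v+n-a)^2}{2a}.
\]
Expanding the square shows that this is equivalent to the explicit bound
\begin{equation}\label{eq:scalar}
v\le\sqrt{\tr A\,\tr B}-n ,
\end{equation}
so no lower bound on the error is needed to use it. Theorem~\ref{thm:upper} gives $v\le\tr\sqrt{AB}-n$. This is stronger, because \eqref{eq:scalar} corresponds to restricting $S$ in \eqref{eq:fidelity} to multiples of $I$. If more and more independent standard normal coordinates are appended to $x_\perp$, then \eqref{eq:scalar} tends to \eqref{eq:LSI} while \eqref{eq:upper} does not change.
\end{remark}

\begin{remark}
Jensen's inequality gives $1-\beta\mcE_\alpha\ge e^{-q\mcE_1}$, and hence
\begin{equation}\label{eq:jensen}
\mcE_\alpha\le\beta^{-1}\big(1-e^{-q\Jmaj}\big).
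\end{equation}
For $r=0$ and $M=I$ this is \cite[Thm 1]{ES}. It is preferable to \eqref{eq:upper} for large errors. For small errors it is asymptotic to $\Jmaj/\alpha$, whereas $\mcJ_\alpha$ is asymptotic to $\Jmaj$; see Section~\ref{sec:small}. The refinements \cite{AD,BG}, \cite[\S4]{LMZ} lower $\Jlsi$ at second order only. One may of course take the smallest of all these bounds.
\end{remark}

\subsubsection{Example: a linear Gaussian inverse problem}

Let $n=50$, $r=0$, and let $\pi$ be centered Gaussian with covariance $\diag(2/3,1,\dots,1)$. This is the posterior after observing the first coordinate with noise variance $2$ and outcome $0$. For $\alpha=1/2$ the closed formulas give the following values.
\begin{center}
\begin{tabular}{ccccc}
\eqref{eq:LSI} & \eqref{eq:scalar} & \eqref{eq:jensen} & Theorem~\ref{thm:upper} & true error $\mcE_{1/2}$\\ \hline
$0.0833$ & $0.0825$ & $0.0708$ & $0.0412$ & $0.0404$
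\end{tabular}
\end{center}

\subsection{A target for which no features do better}

The next result prescribes arbitrary data on a hyperplane. It adds one coordinate in such a way that \eqref{eq:upper} is nearly attained on every subspace.

\begin{theorem}\label{thm:lower}
Let $1/2\le\alpha<1$ and $\epsilon>0$, and let $(\bar m,\bar M,\bar H)$ be an admissible triple in dimension $d-1$. There is a target $\pi$ on $\R^d$ with the following two properties.
\begin{enumerate}
\item The restrictions of $\E_\pi[X]$, $M(\pi)$ and $H(\pi)$ to the last $d-1$ coordinates are $\bar m$, $\bar M$ and $\bar H$.
\item For every $0\le r<d$ and every $U_r$, with $\mcJ_\alpha$ computed from the triple of $(\pi,U_r)$,
\begin{equation}\label{eq:lower}
\mcE_\alpha(\pi,U_r)\ge\frac{\mcJ_\alpha}{1+\beta\mcJ_\alpha}-\epsilon .
\end{equation}
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Given the extra coordinate, the target is Gaussian with precision $\bar H$, and its mean follows a curve that nearly fills out a Gaussian distribution. Mixtures of translated Gaussians are known to be near-extremizers of the LSI \cite{ELS}. Here the extra coordinate reveals which translate is used.

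\begin{corollary}\label{cor:sandwich}
For every admissible triple, \eqref{eq:sandwich} holds for $1/2\le\alpha<1$, and $\mcE_1^*=\Jmaj$.
\end{corollary}

\begin{proof}
For $\alpha<1$, use Theorem~\ref{thm:upper}, and Theorem~\ref{thm:lower} with the first coordinate retained. For $\alpha=1$, the upper bound is \cite[Thm 2.4]{LCLMZ}. The conditional laws of the target \eqref{eq:example} are $\mcN(g,H^{-1})$ with $\E[gg^\top]=M-H^{-1}$. Their KL divergences to $\gamma$ are $\frac12(|g|^2+\tr H^{-1}-n+\ln\det H)$, which average to $\Jmaj$.
\end{proof}

Since $\mcE_\alpha\le1/\beta$ always, the certificate $\min(\mcJ_\alpha,1/\beta)$ is within a factor two of $\mcE^*_\alpha$ even for large errors.

\begin{remark}
Both ends of \eqref{eq:sandwich} are tested by Gaussians, using \eqref{eq:gauss} below. If $n=1$, $m=0$ and $MH=1$, equality in the Cram\'er--Rao inequality forces the conditional laws to be $\mcN(0,M)$, and then $\mcE_\alpha^*=\mcJ_\alpha/(1+\beta\mcJ_\alpha)$. For $\mcN(m,I)$ and $t=\beta\mcJ_\alpha$ we find $\beta\mcE_\alpha=1-e^{-t-t^2/2}=t-O(t^3)$. So the upper bound is attained through second order.
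\end{remark}

\subsection{Exactness for Gaussian targets}

Unlike $\Jmaj$, the certificate $\mcJ_\alpha$ is not exact for Gaussian targets. No smooth certificate can be.

\begin{proposition}\label{prop:exact}
Let $0<\alpha<1$, $\nu=\mcN(m,C)\ne\gamma$ and $M=C+mm^\top$. If a certificate $\mcJ$ satisfies $\mcJ(m,M,C^{-1})=e_\alpha(\nu)$, then $H\mapsto\mcJ(m,M,H)$ is not H\"older continuous of any order greater than $1/2$ at $C^{-1}$.
\end{proposition}

\begin{proof}
The function $(\gamma/\nu)^\beta$ is the exponential of a nonconstant polynomial, so it is not a polynomial. Hence there is $h\in C_c^\infty(\R^n)$, orthogonal in $L^2(\nu)$ to all polynomials of degree at most two, with $\int h\,(\gamma/\nu)^\beta\d\nu<0$. For small $t>0$, the target $\nu_t=(1+th)\nu$ has mean $m$ and second moment $M$. Integration by parts shows that
\[
H(\nu_t)-C^{-1}=\E_{\nu_t}\big[\nabla\ln(1+th)\,\nabla\ln(1+th)^\top\big]=O(t^2).
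\]
The derivative of $\int\nu_t^\alpha\gamma^\beta$ at $t=0$ is $\alpha\int h(\gamma/\nu)^\beta\d\nu<0$. Thus $\mcJ(m,M,H(\nu_t))\ge e_\alpha(\nu_t)\ge e_\alpha(\nu)+ct$ for some $c>0$ and all small $t$.
\end{proof}

\subsection{Application to Bayesian inverse problems}

In the data-free setting of \cite{CZ}, the features $V_r$ are chosen before the data $Y$ are observed. Assume that the posteriors $\d\pi^Y\propto\ell^Y\d\mu$ are targets, and let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of the matrix $H_{\mathrm{df}}=\E_{X,Y}[\nabla\ln\ell^Y(X)\nabla\ln\ell^Y(X)^\top]$, assumed finite.

\begin{corollary}
Let $1/2\le\alpha<1$, and let $V_r$ contain the $r$ leading eigenvectors of $H_{\mathrm{df}}$. Then
\[
\E_Y\big[\mcE_\alpha(\pi^Y,V_r)\big]\le\mcJ_{\mathrm{df}}:=\frac1\beta\sum_{k>r}\Big((1+\alpha\lambda_k)^{q/2}-1\Big).
\]
For the linear Gaussian model with the same $H_{\mathrm{df}}$, every choice of $r$ features has average error at least $\mcJ_{\mathrm{df}}/(1+\beta\mcJ_{\mathrm{df}})$.
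\end{corollary}

\begin{proof}
By \eqref{eq:fidelity} and the operator concavity of $B\mapsto B^q$, the function $\mcJ_\alpha$ is concave in $(M,H)$. We have $\E_YM(\pi^Y)=I$ and, by integration by parts, $\E_YH(\pi^Y)=I+H_{\mathrm{df}}$. Jensen's inequality gives the upper bound.

In the linear Gaussian model, the law of $x_\perp$ given $(x_r,Y)$ is $\mcN(g,H^{-1})$. Here $H=I+V_\perp^\top H_{\mathrm{df}}V_\perp$, and $g$ is Gaussian with $\E[gg^\top]=I-H^{-1}$. The lower bound follows from Lemma~\ref{lem:gauss} and eigenvalue interlacing.
\end{proof}

As $\alpha\to1$, $\mcJ_{\mathrm{df}}$ tends to the certificate $\frac12\sum_{k>r}\ln(1+\lambda_k)$ of \cite[Thm 2.8]{LCLMZ}.

\section{Dimension reduction with small error for all $0<\alpha\le1$}\label{sec:small}

Let $\kappa_1=1$. For $0<\alpha<1$, with norms taken with respect to $\gamma_1$, let
\begin{equation}\label{eq:kappa}
\kappa_\alpha=\sup\Big\{\frac{\|f\|_2^2-\|f\|_{2\alpha}^2}{2\beta\|f'\|_2^2}:\ f\in H^1(\gamma_1)\text{ nonconstant}\Big\}.
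\end{equation}

\begin{theorem}\label{thm:small}
For every $0<\alpha\le1$ and $\epsilon>0$ there is $\delta>0$, independent of $n$, such that every admissible triple with $\Jmaj\le\delta$ satisfies
\[
\Big|\,\mcE_\alpha^*-\Jmin-\kappa_\alpha\big(\Jmaj-\Jmin\big)\Big|\le\epsilon\,\Jmaj .
\]
Moreover, $\kappa_\alpha=1$ for $\alpha\ge1/2$, and $1<\kappa_\alpha\le1/(2\alpha)$ for $\alpha<1/2$.
\end{theorem}

The proof is in Appendix~\ref{app:small}. The two terms have different origins. The minorant $\Jmin$ is the KL divergence of $\mcN(m,C)$ from $\gamma$, and it costs the same in every divergence. The gap $\Jmaj-\Jmin=\frac12\ln\det(CH)$ measures the slack in the Cram\'er--Rao inequality. When $\alpha<1/2$, a target does more damage by spending this slack on a rare set of values of $x_r$, where the conditional law nearly attains \eqref{eq:kappa}.

For $1/2\le\alpha<1$, the theorem and \eqref{eq:sandwich} give $\mcJ_\alpha\sim\mcE^*_\alpha\sim\Jmaj$. The expansions \eqref{eq:expand} below also give
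\[
\Jlsi=\Jmaj+\Jmin-\tfrac12|m|^2+o(\Jmaj)\le(2+o(1))\,\Jmaj .
\]
Hence, for small errors and $\alpha\ge1/2$, no certificate improves on \eqref{eq:LSI} by more than a factor $2+o(1)$. Centered Gaussians attain this factor.

The features selected in \cite{LMZ} are the same for all $\alpha\in(0,1]$. For the best certificates, this independence of $\alpha$ holds to leading order on $[1/2,1]$ and fails below $1/2$. Indeed, compare a Gaussian triple having $\Jmin=\Jmaj=j$ with a triple having $\Jmin=0$ and $\Jmaj=cj$, where $1/\kappa_\alpha<c<1$ and $j$ is small. The second has the smaller worst-case KL error, but the larger worst-case error of order $\alpha$.

Some questions remain. We have no closed form for $\kappa_\alpha$ when $\alpha<1/2$, nor for $\mcE^*_\alpha$ when $\alpha<1$. Also, $\mcE^*_\alpha$ leaves the retained rows and columns of $M(\pi)$ and $H(\pi)$ unconstrained, as do \eqref{eq:LSI} and \eqref{eq:KL}. No further information can beat \eqref{eq:lower} for the targets of Theorem~\ref{thm:lower}, but those entries may help for other targets.

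\appendix

\section{Derivation of the Functional Inequalities}\label{app:ineq}

In this appendix we write $x$ for $x_\perp$ and $y$ for $x_r$, and we set $\psi(x,y)=\sqrt{p(x,y)}$. Then $M=\int xx^\top\psi^2$ and $H=4\int\nabla_x\psi\,\nabla_x\psi^\top$.

\subsection{Dimensional Poincar\'e inequality: the case $\alpha=1/2$}

We must show that
\begin{equation}\label{eq:poincare}
1-\int\Big(\int\psi(x,y)\phi(x)\,\d x\Big)^2\d y\le\frac12\tr\sqrt{(I+M)(I+H)}-n .
\end{equation}
For $S\succ0$, let $\phi_S$ be the square root of the density of $\mcN(0,S)$, and consider the quadratic form
\[
Q_S(g)=\int\Big(\nabla g^\top S\nabla g+\tfrac14\,x^\top S^{-1}x\;g^2-\tfrac n2\,g^2\Big)\d x
\]
on $L^2(\R^n,\d x)$. In the variable $S^{-1/2}x$ this is the harmonic oscillator. It has eigenvalue $k$ on the Hermite functions of degree $k$, which have parity $(-1)^k$, and its ground state is $\phi_S$. Splitting $g=g_e+g_o$ into even and odd parts therefore gives
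\begin{equation}\label{eq:gap}
Q_S(g)\ge\|g_o\|^2+2\dist(g_e,\R\phi_S)^2 .
\end{equation}
Since $\phi$ and $\phi_S$ are even unit vectors, \eqref{eq:gap} implies
\[
2\dist(\phi_S,\R\phi)^2=2\dist(\phi,\R\phi_S)^2\le Q_S(\phi).
\]
Projecting $g_e$ onto $\R\phi_S$ and using the triangle inequality, we get
\[
\dist(g_e,\R\phi)\le\dist(g_e,\R\phi_S)+\|g\|\dist(\phi_S,\R\phi).
\]
Combining these three inequalities with $(a+b)^2\le2a^2+2b^2$ yields
\[
\|g\|^2-\langle g,\phi\rangle^2=\|g_o\|^2+\dist(g_e,\R\phi)^2\le Q_S(g)+\|g\|^2Q_S(\phi).
\]
Apply this to $g=\psi(\cdot,y)$, which lies in the form domain for almost every $y$, and integrate over $y$. The left side of \eqref{eq:poincare} is then at most
\[
\tfrac14\tr\big(S^{-1}(I+M)\big)+\tfrac14\tr\big(S(I+H)\big)-n .
\]
Minimizing over $S$ with \eqref{eq:fidelity} proves \eqref{eq:poincare}.\qed

\subsection{Dimensional Beckner inequality: the case $1/2<\alpha<1$}

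We bound the error of $\pi$ by the Hellinger error of a target with $n$ more coordinates. As in Beckner's proof \cite{Beckner}, the first step is hypercontractivity. The remaining steps mix the target with an independent Gaussian by a rotation, a device familiar from the beam splitter of quantum optics.

Choose $U_\perp$ so that $H$, and hence $B$, is diagonal. Set
\[
\rho=\sqrt{\alpha-\beta},\qquad\theta=1-\frac1{2\alpha}=\frac{1-q}2,\qquad
\Lambda=\frac{\rho\,B^{1/2}}{\sqrt{\alpha\beta}},\qquad\Omega=\frac{B^\theta}{2\sqrt{\alpha\beta}},
\]
and
\[
F(w,y)=\int\psi(x,y)\,\phi(\sqrt q\,x)\,\phi(w-\Lambda x)\,\d x,\qquad w\in\R^n .
\]

\emph{Step 1: hypercontractivity.} We claim that
\begin{equation}\label{eq:hyper}
\det\Omega\int F^2\,\d w\,\d y\le1-\beta\mcE_\alpha(\pi,U_r).
\end{equation}
Let $T_\rho g(t)=\int g(\rho t+\sqrt{1-\rho^2}\,\xi)\,\d\gamma(\xi)$. Nelson's theorem \cite{Nelson} states that $\|T_\rho g\|_{L^2(\gamma)}\le\|g\|_{L^{1+\rho^2}(\gamma)}$. Here $1+\rho^2=2\alpha$ and $1-\rho^2=2\beta$. Fix $y$ and take
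\[
g(\xi)=\psi(x,y)\,\gamma(x)^{q/2}\,\gamma(\xi)^{-1/(2\alpha)},\qquad x=B^{-1/2}\xi .
\]
Then
\[
\|g\|^2_{L^{2\alpha}(\gamma)}=(\det B)^{1/(2\alpha)}\Big(\int p^\alpha\gamma^\beta\d x\Big)^{1/\alpha}.
\]
The kernel of $T_\rho$ is the density of $\mcN(\rho t,2\beta I)$. From $1+q=1/\alpha$ and the identity
\[
|t|^2-\frac{|\xi|^2}\alpha+\frac{|\xi-\rho t|^2}\beta=\frac{|\alpha t-\rho\xi|^2}{\alpha\beta}=\Big|\frac t{\sqrt q}-\Lambda x\Big|^2,
\]
we obtain $\phi(t)\,T_\rho g(t)=\det(B/(2\beta))^{1/2}F(t/\sqrt q,y)$. Consequently
\[
\|T_\rho g\|^2_{L^2(\gamma)}=\det\Big(\frac B{2\sqrt{\alpha\beta}}\Big)\int F(w,y)^2\,\d w .
\]
Apply Nelson's theorem, divide by $(\det B)^{1/(2\alpha)}$ and integrate over $y$. This gives \eqref{eq:hyper}.

\emph{Step 2: choice of a rotation.} There are diagonal matrices $\mathsf c\succ0$ and $\mathsf s$ such that
\begin{equation}\label{eq:angle}
\mathsf c^2+\mathsf s^2=I,\qquad\mathsf c\,(\sqrt q\,\mathsf c+\Lambda\mathsf s)=\Omega .
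\end{equation}
To see this, let $b,\lambda,\omega$ be corresponding diagonal entries of $B,\Lambda,\Omega$. On the half circle $c^2+s^2=1$, $c\ge0$, the function $\sqrt q\,c^2+\lambda cs$ vanishes at the endpoints and has maximum $\frac12(\sqrt q+\sqrt{q+\lambda^2})$. So it takes the value $\omega>0$ provided $4\omega^2-4\sqrt q\,\omega\le\lambda^2$. After multiplication by $\alpha\beta$, this condition becomes
\[
b^{2\theta}\le2\beta\,b^\theta+(\alpha-\beta)\,b .
\]
This is the weighted arithmetic--geometric mean inequality: the weights $2\beta$ and $\alpha-\beta$ are positive and sum to one, and $2\beta\theta+\alpha-\beta=2\theta$.

\emph{Step 3: the enlarged target.} Put $\mathsf a=\sqrt q\,\mathsf c+\Lambda\mathsf s\succ0$ and $\mathsf b=\sqrt q\,\mathsf s-\Lambda\mathsf c$, and define
\[
u=\mathsf ax-\mathsf sw,\qquad z=\mathsf bx+\mathsf cw .
\]
The pair $(u,z)$ is a rotation of $(\sqrt q\,x,\,w-\Lambda x)$. Hence
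\begin{equation}\label{eq:rotation}
\phi(u)\phi(z)=\phi(\sqrt q\,x)\phi(w-\Lambda x),\qquad\mathsf cu=\sqrt q\,x-\mathsf sz,\qquad\mathsf a^2+\mathsf b^2=qI+\Lambda^2 .
\end{equation}
The linear map $(x,z)\mapsto(u,w)$ is invertible. Give $(x,y)$ the law $\pi$, and let $z$ be an independent standard Gaussian vector. The law of $(u,w,y)$ is then a target, and the square root of its density is
\[
\Psi(u,w,y)=(\det\mathsf c/\det\mathsf a)^{1/2}\,\psi(x,y)\,\phi(z).
\]
We discard $u$ and retain $(w,y)$. By \eqref{eq:angle} and \eqref{eq:rotation},
\begin{equation}\label{eq:overlap}
\int\Psi(u,w,y)\,\phi(u)\,\d u=(\det\Omega)^{1/2}F(w,y).
\end{equation}
Let $M'$ and $H'$ be the second moment and Fisher information of the enlarged target in the variable $u$. The score in $u$, at fixed $(w,y)$, is $\mathsf a^{-1}(\nabla_x\ln p-\mathsf bz)$. Independence of $z$ and \eqref{eq:rotation} give
\begin{align*}
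I+M'&=I+\mathsf c^{-1}(qM+\mathsf s^2)\mathsf c^{-1}=\alpha^{-1}\,\mathsf c^{-1}A\,\mathsf c^{-1},\\
I+H'&=I+\mathsf a^{-2}(H+\mathsf b^2)=\mathsf a^{-2}(H+qI+\Lambda^2)=\beta^{-1}\,\mathsf a^{-2}B .
\end{align*}
The matrices $\mathsf a,\mathsf c,B$ are diagonal and $\mathsf{ca}=\Omega$. Thus $\frac14(I+M')(I+H')$ is similar to $A\,\Omega^{-2}B/(4\alpha\beta)=AB^{1-2\theta}=AB^q$. Applying \eqref{eq:poincare} to $\Psi$, and using \eqref{eq:hyper} and \eqref{eq:overlap}, we conclude that
\[
\beta\mcE_\alpha(\pi,U_r)\le1-\det\Omega\int F^2\le\tr\sqrt{AB^q}-n .
\]
This completes the proof of Theorem~\ref{thm:upper}.\qed

\section{Remaining Proofs}

We use two elementary facts, valid for $0<\alpha<1$. First, $|a^\alpha-b^\alpha|\le|a-b|^\alpha$ and H\"older's inequality give, for probability densities $p_1,p_2,p_3$,
\begin{equation}\label{eq:continuity}
\Big|\int p_1^\alpha p_3^\beta-\int p_2^\alpha p_3^\beta\Big|\le\|p_1-p_2\|_{L^1}^\alpha .
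\end{equation}
Second, with $A_0=\alpha I+\beta H^{-1}=H^{-1}B$, a Gaussian integral gives
\begin{equation}\label{eq:gauss}
1-\beta\,e_\alpha\big(\mcN(g,H^{-1})\big)=\det(A_0B^q)^{-1/2}\exp\big(-\tfrac\beta2\,g^\top A_0^{-1}g\big).
\end{equation}
Here $A_0B^q=H^{-1}B^{1/\alpha}\succeq I$, because $\beta+\alpha h\ge h^\alpha$ for $h>0$.

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{lemma}\label{lem:gauss}
Let $H\succ0$, let $g$ be a possibly degenerate Gaussian vector, and let $M=H^{-1}+\E[gg^\top]$. Then $\E\,e_\alpha(\mcN(g,H^{-1}))\ge\mcJ_\alpha/(1+\beta\mcJ_\alpha)$.
\end{lemma}

\begin{proof}
Let $\eta=\sqrt\beta A_0^{-1/2}g$ have mean $\bar\eta$ and covariance $\Gamma$, and put $\tau=\bar\eta^\top(I+\Gamma)^{-1}\bar\eta$. Since $e^\tau\ge1+\tau$,
\[
\E\,e^{-|\eta|^2/2}=\det(I+\Gamma)^{-1/2}e^{-\tau/2}\le\det(I+\Gamma+\bar\eta\bar\eta^\top)^{-1/2}=\det(A_0^{-1}A)^{-1/2}.
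\]
So the mean of \eqref{eq:gauss} is at most $\prod_ik_i^{-1}$, where the $k_i$ are the square roots of the eigenvalues of $AB^q$. As $A\succeq A_0$, every $k_i\ge1$. Therefore $\prod_ik_i\ge1+\sum_i(k_i-1)=1+\beta\mcJ_\alpha$, which proves the lemma.
\end{proof}

\emph{Construction.} Let $\Sigma=\bar M-\bar m\bar m^\top-\bar H^{-1}\succeq0$, and let $T\sim\gamma_1$ and $G\sim\gamma_{d-1}$ be independent. Choose a measurable map $\xi_0:\R\to\R^{d-1}$ with $\xi_0(T)\sim\gamma_{d-1}$. Approximate it in $L^2(\gamma_1)$ by a smooth compactly supported map, then center and whiten the result. This yields a smooth $\xi$, bounded together with its derivative, such that
\[
\E\,\xi(T)=0,\qquad\E[\xi(T)\xi(T)^\top]=I,\qquad\E\big|\Sigma^{1/2}(\xi(T)-\xi_0(T))\big|\le\beta\epsilon/2 .
\]
For $L\ge0$, let $\pi_L$ be the law of
\begin{equation}\label{eq:example}
\big(L+T,\ \ \bar m+\Sigma^{1/2}\xi(T)+\bar H^{-1/2}G\big)\in\R\times\R^{d-1}.
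\end{equation}
This is a target. Its score in the last $d-1$ coordinates is $-\bar H^{1/2}G$, so the first property holds for every $L$. We show that the second holds for large $L$. Let $\mathbf e$ denote the first basis vector of $\R^d$.

\emph{Features that contain $\mathbf e$.} Suppose that $U_\perp^\top\mathbf e=0$, and let $V$ consist of the last $d-1$ rows of $U_\perp$. Then $x_r$ determines $T$. The law of $x_\perp$ given $x_r$ is therefore $\mcN(g,H^{-1})$ with $H=V^\top\bar HV$. Comparing scores gives $H(x_\perp-g)=V^\top\bar H^{1/2}G$, so
\[
g=V^\top\big(\bar m+\Sigma^{1/2}\xi(T)\big)+\big(V^\top\bar H^{-1/2}-H^{-1}V^\top\bar H^{1/2}\big)G .
\]
Replacing $\xi$ by $\xi_0$ makes $g$ Gaussian and preserves $\E[gg^\top]=M-H^{-1}$. It moves $g$ by at most $\beta\epsilon/2$ on average. The right side of \eqref{eq:gauss} is $1$-Lipschitz in $g$, since its prefactor is at most one and $\beta A_0^{-1}\preceq qI\preceq I$. Lemma~\ref{lem:gauss} now gives \eqref{eq:lower} with $\epsilon/2$ in place of $\epsilon$. The same argument applies to every translate of $\pi_0$.

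\emph{All features.} Suppose that \eqref{eq:lower} fails for $(\pi_{L_j},U_r^j)$ along a sequence $L_j\to\infty$. Passing to a subsequence, we may assume that $r$ is fixed, that $[U^j_r,U^j_\perp]\to[U_r,U_\perp]$, and that $b_j=L_j(U_\perp^j)^\top\mathbf e$ either converges or tends to infinity in norm. Translations along the retained directions change neither the error nor the triple. So we may replace $\pi_{L_j}$ by the translate $\pi^j$ of $\pi_0$ by $U_\perp^jb_j$. Let $p_j$ be its density in the coordinates $(x_r,x_\perp)$ given by $[U^j_r,U^j_\perp]$.

If $|b_j|\to\infty$, split the integral in \eqref{eq:affinity} at $|x_\perp|=|b_j|/2$. H\"older's inequality gives, for every profile function,
\[
\int p_j^\alpha\widetilde p^{\,\beta}\le\pi^j\big(|x_\perp|\le|b_j|/2\big)^\alpha+\gamma\big(|x_\perp|>|b_j|/2\big)^\beta\longrightarrow0 .
\]
The errors thus tend to $1/\beta$. This is a contradiction, because $\mcJ_\alpha/(1+\beta\mcJ_\alpha)<1/\beta$.

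If $b_j\to b$, then $U_\perp^\top\mathbf e=0$. The densities $p_j$ converge pointwise, hence in $L^1$, to the density of the translate of $\pi_0$ by $U_\perp b$. The triples converge, and by \eqref{eq:affinity} and \eqref{eq:continuity} so do the errors. The limit satisfies $\mcE_\alpha\le\mcJ_\alpha/(1+\beta\mcJ_\alpha)-\epsilon$, which contradicts the bound for features that contain $\mathbf e$.\qed

\subsection{Proof of Theorem~\ref{thm:small}}\label{app:small}

The case $\alpha=1$ is in Corollary~\ref{cor:sandwich}. Let $\alpha<1$, and write $\kappa=\kappa_\alpha$ and $J=\Jmaj$. No implied constant below depends on $n$.

\emph{The constant.} For $f(x)=1+tx$, Taylor expansion gives
\[
\|f\|_{2\alpha}^2=1+(2\alpha-1)t^2+\beta(2\alpha-1)t^4+O(t^6),
\]
since the region $|tx|>1/2$ contributes an exponentially small amount. The ratio in \eqref{eq:kappa} is thus $1+(\frac12-\alpha)t^2+O(t^4)$. Hence $\kappa\ge1$, strictly so if $\alpha<1/2$. For $\alpha\ge1/2$, Beckner's inequality states that $\kappa\le1$. For $\alpha<1/2$ and $\|f\|_2=1$, the H\"older, Bernoulli and Poincar\'e inequalities give $\|f\|_{2\alpha}^2\ge\|f\|_1^{2q}\ge1-q\|f'\|_2^2$. So $\kappa\le1/(2\alpha)$.

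Ehrhard's rearrangement inequality \cite{Ehrhard,CK} states that every $f\in H^1(\gamma_n)$ has the same distribution as a monotone $f^*\in H^1(\gamma_1)$ with $\|(f^*)'\|_2\le\|\nabla f\|_2$. Therefore, in every dimension,
\begin{equation}\label{eq:global}
e_\alpha(f^2\gamma)\le2\kappa\|\nabla f\|_2^2\qquad\text{whenever }\|f\|_2=1 .
\end{equation}

\emph{Expansions.} Let $h_i$ be the eigenvalues of $H$. We have
\[
2J=\tr(M-H^{-1})+\sum_i(h_i^{-1}-1+\ln h_i),
\]
where all terms are nonnegative, and $H^{-1}\preceq C\preceq M$. As $J\to0$, it follows that $|m|^2$ and $\|H-I\|_F^2$ are $O(J)$. It also follows that $M-I$, $C-I$ and $I-H$ differ by $O(J)$ in the Frobenius norm. With $\Delta=\frac1{16}\|M-H\|_F^2$, expanding the logarithms in \eqref{eq:KL} gives
\begin{equation}\label{eq:expand}
\Jmin=\tfrac12|m|^2+\Delta+O(J^{3/2}),\qquad\Jlsi=J+\Delta+O(J^{3/2}).
\end{equation}
Hence $\Jmin+\kappa(J-\Jmin)=\mathcal K+O(J^{3/2})$, where
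\[
\mathcal K(m,M,H)=\kappa\Jlsi-\tfrac12(\kappa-1)|m|^2-(2\kappa-1)\Delta .
\]

\emph{Upper bound.} First consider a single law $\nu=f^2\gamma$, $f>0$, with triple $(m_\nu,M_\nu,H_\nu)$. Let $N=\|\nabla f\|_2^2$, which is half the value of $\Jlsi$ at this triple. Let $f=\sum_kf_k$ be the Hermite expansion, $P_k=\|f_k\|_2^2$ and $h=f-f_0$. Then $N=\sum_kkP_k\ge\|h\|_2^2=1-f_0^2$.

The Gaussian LSI \cite{Gross}, applied to $\tilde h=h/\sqrt N$, gives $\int\tilde h^2\ln_+\tilde h^2\,\d\gamma\le3$. Splitting at $|\tilde h|=N^{-1/4}$, we find that as $N\to0$,
\[
\int h^2\min(1,|h|)\,\d\gamma\le N\Big(N^{1/4}+\frac6{\ln(1/N)}\Big)=o(N).
\]
For all real $t$ we have $|1+t|^{2\alpha}=1+2\alpha t+\alpha(2\alpha-1)t^2+O(t^2\min(1,|t|))$. Taking $t=h/f_0$ and integrating gives $\|f\|_{2\alpha}^2=f_0^2+(2\alpha-1)\|h\|_2^2+o(N)$, that is,
\begin{equation}\label{eq:local}
e_\alpha(\nu)=2\sum_{k\ge1}P_k+o(N).
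\end{equation}
Gaussian integration by parts, first for polynomials and then by density, gives
\[
m_\nu=2f_0\int\nabla f\,\d\gamma+2\int h\nabla h\,\d\gamma,\qquad M_\nu-H_\nu=4\sum_{k\ge0}\int f_k\nabla^2f_{k+2}\,\d\gamma .
\]
Now $|\int\nabla f\,\d\gamma|^2=P_1$ and $\int\|\nabla^2f_{k+2}\|_F^2\,\d\gamma=(k+1)(k+2)P_{k+2}$. The Cauchy--Schwarz inequality, with $k+1\le2k$ for $k\ge1$, yields
\begin{equation}\label{eq:chaos}
\tfrac12|m_\nu|\le\sqrt{P_1}+N,\qquad\tfrac14\|M_\nu-H_\nu\|_F\le\sqrt{2P_2}+\sqrt2\,N .
\end{equation}
For small $N$ it follows that
\[
\mathcal K(m_\nu,M_\nu,H_\nu)\ge2P_1+2P_2+2\kappa\sum_{k\ge3}kP_k-O(N^{3/2})\ge e_\alpha(\nu)-o(N),
\]
where the last step uses \eqref{eq:local}.

Given $\epsilon>0$, choose $N_0>0$ such that this $o(N)$ is at most $\epsilon N$ for $N\le N_0$. Let $\chi=\mathbf 1_{\{N\le N_0\}}$. Using \eqref{eq:global} when $N>N_0$, we obtain for every $\nu$
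\[
e_\alpha(\nu)\le(2\kappa+\epsilon)N-\frac{\kappa-1}2\,|\chi\,m_\nu|^2-\frac{2\kappa-1}{16}\,\|\chi\,(M_\nu-H_\nu)\|_F^2 .
\]
Now average over the conditional laws of a target with triple $(m,M,H)$. We have $\E N=\Jlsi/2=O(J)$. When $N>N_0$, both right sides of \eqref{eq:chaos} are $O_\epsilon(N)$. Hence $\E[\chi\,m_\nu]=m+O_\epsilon(J)$ and $\E[\chi\,(M_\nu-H_\nu)]=M-H+O_\epsilon(J)$. Jensen's inequality gives
\[
\mcE_\alpha(\pi,U_r)\le\mathcal K(m,M,H)+\tfrac\epsilon2\Jlsi+O_\epsilon(J^{3/2}),
\]
which is the required upper bound.

\emph{Lower bound.} Fix $0<\kappa'<\kappa$; constants may now depend on $\kappa'$. By density, some $f\in C_c^\infty(\R)$ has ratio greater than $\kappa'$ in \eqref{eq:kappa}. So does $\sqrt{f^2+\eta}$ for small $\eta>0$. After normalizing, we obtain a law $\nu_+=\ell\gamma_1$ with $e_\alpha(\nu_+)>\kappa'\Jlsi(\nu_+)$, where $\ell$ is smooth, positive and constant outside a compact set. Let $\nu_-$ be its reflection. Take a smooth $\zeta:\R\to[0,1]$ supported in $(0,\frac12)$, and set
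\[
\nu_s=\gamma_1+\zeta(s)(\nu_+-\gamma_1)+\zeta(s-\tfrac12)(\nu_--\gamma_1),\qquad s\in\R .
\]
Averaged over $s\in(0,1)$, the triple of $\nu_s$ has the form $(0,1+a,1+b)$. If $\zeta\not\equiv0$, convexity of the relative Fisher information gives $0<\frac12(a+b)\le\Jlsi(\nu_+)$. Taking $\zeta=1$ on enough of $(0,\frac12)$, we ensure that
\begin{equation}\label{eq:ebar}
\bar e:=\int_0^1e_\alpha(\nu_s)\,\d s\ge\kappa'\,\frac{a+b}2 .
\end{equation}

Let $(m,M,H)$ be admissible with $J$ small. Write $C^{1/2}HC^{1/2}=R\diag(\sigma_i)R^\top$ with $R$ orthogonal. Then $\sigma_i\ge1$ and $\sum_i\ln\sigma_i=2(J-\Jmin)$. Since $a+b>0$, there are small $t_i\ge0$ with $(1+at_i)(1+bt_i)=\sigma_i$, and
\begin{equation}\label{eq:mass}
t:=\sum_it_i=\frac{2(J-\Jmin)}{a+b}+O(J^2).
\end{equation}
Let $T\sim\gamma_1$, and let $S$ be its image under the Gaussian distribution function, so that $S$ is uniform on $(0,1)$. Given $T$, let $Z_1,\dots,Z_n$ be independent, where $Z_i$ has law $\nu_s$ with $s=(S-\sum_{j<i}t_j)/t_i$, or law $\gamma_1$ if $t_i=0$. For each value of $T$, at most one of these laws differs from $\gamma_1$. With $T$ retained, $Z$ therefore has triple $(0,D_a,D_b)$, where $D_a=\diag(1+at_i)$ and $D_b=\diag(1+bt_i)$.

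Put $W=C^{1/2}RD_a^{-1/2}$, so that $WD_aW^\top=C$ and $W^{-\top}D_bW^{-1}=H$. The law of $(T,m+WZ)$ is a target, and its triple is exactly $(m,M,H)$. We compute its error in two parts.

On the event $S\ge t$, the conditional law is $\nu_G=\mcN(m,WW^\top)$. Since $\|WW^\top-C\|_F=O(J)$, formulas \eqref{eq:gauss} and \eqref{eq:expand} give
\[
e_\alpha(\nu_G)=\tfrac12|m|^2+\tfrac14\|WW^\top-I\|_F^2+O(J^{3/2})=\Jmin+O(J^{3/2}).
\]
Also $D_{\mathrm{KL}}(\nu_G\,\|\,\gamma)=O(J)$, so Pinsker's inequality gives $\|\nu_G-\gamma\|_{L^1}=O(\sqrt J)$.

On the event $S<t$, the conditional law $\nu$ is the image under $z\mapsto m+Wz$ of a product of one $\nu_s$ with standard Gaussians, where $s$ is uniform on $(0,1)$. Changing variables gives $\int\nu^\alpha\nu_G^\beta=\int\nu_s^\alpha\gamma_1^\beta$. By \eqref{eq:continuity} with the exponents exchanged, replacing $\nu_G$ by $\gamma$ changes this integral by $O(J^{\beta/2})$. So $e_\alpha(\nu)=e_\alpha(\nu_s)+o(1)$, uniformly in $s$.

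Adding the two parts and using \eqref{eq:ebar} and \eqref{eq:mass}, we obtain
\[
\mcE^*_\alpha\ge(1-t)\,e_\alpha(\nu_G)+t\,(\bar e-o(1))\ge\Jmin+\kappa'(J-\Jmin)-o(J).
\]
As $\kappa'<\kappa$ was arbitrary, the proof is complete.\qed

\end{document}
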